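# Infinite Convolutional Networks: the quadratic cost of pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process and neural tangent kernels of a convolutional network with global average pooling are computed by a recursion over all pairs of pixels. One kernel value for two $P$-pixel images therefore costs order $P^2$ operations per layer, and the known near-linear alternatives pay polynomially for accuracy. In this work, we show that the quadratic cost is necessary under the strong exponential time hypothesis. Specifically, for every $\delta>0$, time $P^{2-\delta}$ is insufficient already for two-colour images, $3\times3$ filters, depth $O(\sqrt{\log P})$ and inverse-polynomial accuracy. For a fixed palette, this depth and this number of accurate bits are optimal up to constant factors. With unrestricted colours and higher precision, the Gaussian process kernel remains hard at depth $3^{\log^*P}$. In contrast, on a fixed palette the kernels of Fourier neural operators can be computed in near-linear time per layer.

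## 1 Introduction

An infinitely wide convolutional network (CNN) is described by two kernels: the covariance of its Gaussian process limit (NNGP) and its neural tangent kernel (NTK). Global average pooling markedly improves the resulting predictors (Arora et al., 2019), but makes them expensive. Without pooling, the kernel recursion follows only the $P$ pairs of corresponding pixels (Garriga-Alonso et al., 2019). With pooling, it follows all $P^2$ pairs (Novak et al., 2019).

This cost has motivated Monte Carlo estimates (Novak et al., 2019), large distributed computations (Adlam et al., 2023) and sketches (Zandieh et al., 2021; Han et al., 2022). The sketches take time nearly linear in $P$, but polynomial in the inverse error $1/\varepsilon$. For many classical kernels, Fourier and multipole methods achieve near-linear time with only polylogarithmic dependence on $1/\varepsilon$. To our knowledge, it has remained open whether pooled kernels admit such an algorithm, or even a truly subquadratic one.

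In this work, we answer this question negatively under the strong exponential time hypothesis (SETH). We write the composition of layer covariances as a positive sum over point patterns, and show that a small number of kernel values reveals whether any of $P^{1-o(1)}$ prescribed patterns occurs in an image. Additionally, we locate the depth and accuracy at which the problem becomes hard. Finally, we show that the obstruction disappears when local filters are replaced by Fourier layers.

## 2 Background

This section recalls the pooled kernels (Section 2.1) and the complexity assumption (Section 2.2). Logarithms are in base two, and distances between pixels are in the $\ell_\infty$ norm.

### 2.1 Convolutional kernels with pooling

**Images.** Let $P$ be a perfect square and $\Omega=(\mathbb Z/\sqrt P\,\mathbb Z)^2$. An image is a map $X\colon\Omega\to\mathbb R^3$, extended periodically to $\mathbb Z^2$. We call the three standard basis vectors *red*, *green* and *blue*. We write $B_\ell=\{-\ell,\dots,\ell\}^2$ and call $p+B_\ell$ a *window*.

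**The recursion.** The network has $L$ layers, each a bias-free $3\times3$ convolution with i.i.d. Gaussian weights followed by an activation $\sigma$. The last feature map is averaged over pixels and passed to a linear readout. For $F\colon\Omega^2\to\mathbb R$, let
$$(MF)(p,q)=\frac19\sum_{e\in B_1}F(p+e,q+e).$$
Starting from $K^0_{XY}(p,q)=\Theta^0_{XY}(p,q)=\langle X(p),Y(q)\rangle$, define
$$K^\ell_{XY}(p,q)=\mathbb E[\sigma(G)\sigma(G')],\qquad \Theta^\ell_{XY}(p,q)=K^\ell_{XY}(p,q)+\mathbb E[\sigma'(G)\sigma'(G')]\,M\Theta^{\ell-1}_{XY}(p,q).\tag{1}$$
Here $(G,G')$ is a centred Gaussian pair with covariance $MK^{\ell-1}_{XY}(p,q)$ and variances $MK^{\ell-1}_{XX}(p,p)$ and $MK^{\ell-1}_{YY}(q,q)$. The NNGP kernel and the NTK are (Novak et al., 2019; Arora et al., 2019; Yang, 2020)
$$K(X,Y)=\frac1{P^2}\sum_{p,q\in\Omega}K^L_{XY}(p,q),\qquad \Theta(X,Y)=\frac1{P^2}\sum_{p,q\in\Omega}\Theta^L_{XY}(p,q).$$
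We take these formulas as definitions. Evaluating them directly takes $O(LP^2)$ operations.

**Activations.** Let $G\sim\mathcal N(0,1)$. We call $\sigma$ *admissible* if it is Lipschitz and not affine, $\mathbb E\sigma(G)^2=1$, and $\mathbb E[G\sigma(G)]\ne0$. After rescaling, this includes ReLU, GELU and tanh. The dual activation is $\kappa(\rho)=\sum_ka_k\rho^k$, where $a_k$ is the square of the $k$-th Hermite coefficient of $\sigma$ (Daniely et al., 2016). Thus $(a_k)$ is a probability distribution with finite mean, $a_1>0$, and $a_k>0$ for some $k\ge2$.

When all pixels are unit vectors, all variances equal one and (1) becomes
$$K^\ell=\kappa(MK^{\ell-1}),\qquad\Theta^\ell=K^\ell+\kappa'(MK^{\ell-1})\,M\Theta^{\ell-1}.\tag{2}$$
For the ReLU $\sigma(t)=\sqrt2\max(t,0)$ and $\theta\in[0,\pi]$, we have (Cho and Saul, 2009)
$$\kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad\kappa'(\cos\theta)=1-\frac\theta\pi.\tag{3}$$

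### 2.2 Fine-grained complexity

Algorithms are randomized and run on a word RAM with logarithmic word size. An algorithm has *accuracy* $\varepsilon$ if, with probability at least $2/3$, all its outputs have additive error at most $\varepsilon$. Parameters given as functions of $P$ are assumed computable in time $O(P)$.

The orthogonal vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^D$ contain vectors $u$ and $v$, one from each list, with $\langle u,v\rangle=0$.

**Hypothesis (OVH).** *For every $\delta>0$ there is a $c$ such that orthogonal vectors with $D=\lceil c\log n\rceil$ cannot be solved with bounded error in time $O(n^{2-\delta})$.*

Randomized SETH implies OVH (Williams, 2005; Impagliazzo et al., 2001). In Section 3.3 we also use the following dimension reduction, in which $\log^*$ is the iterated logarithm.

**Theorem 2.1** (Chen, 2020). *For all sufficiently large $h$ and $r$, put $E=r^{6^{\log^*h}h}$. There are a map $\psi\colon\{0,1\}^{hr}\to\{0,\dots,E\}^r$ and a set $\mathcal Z\subset\mathbb Z$ such that $\langle u,v\rangle=0$ if and only if $\langle\psi(u),\psi(v)\rangle\in\mathcal Z$. The map can be evaluated, and the set listed, in time polynomial in $E$, $h$ and $r$.*

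## 3 Pooled kernels as pattern counters

Theorem 3.1 is our main result. The case $\alpha=0$ concerns a single kernel value. The general case shows that sharing work across a kernel matrix does not help.

**Theorem 3.1** (Pooled kernels require quadratic time). *Assume OVH and let $\sigma$ be the ReLU. For every $\delta\in(0,1)$ and $\alpha\ge0$ there is a constant $C$ with the following property. Let $N=\lceil P^\alpha\rceil$, and let $L=L(P)$ be any depth such that, for all large $P$,*
$$C\sqrt{\log P}\le L\le P^{\delta/20}.$$
*Then no algorithm running in time $O((NP)^{2-\delta})$ can take $N$ red–green images $X_i$ and $N$ red–blue images $Y_j$ and compute all $K(X_i,Y_j)$ to accuracy $P^{-C}$. The same holds for $\Theta$.*

*For any other admissible activation, both statements hold with accuracy $P^{-C}2^{-CL}$, where $C$ also depends on $\sigma$. All statements remain true with zero padding in place of periodic padding.*

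In particular, no algorithm runs in time $P^{2-\delta}\operatorname{poly}(L,\log(1/\varepsilon))$. The bound also applies to Gaussian process prediction. With the single observation $(Y,1)$ and unit noise, the posterior mean is $\mu(X)=K(X,Y)/(1+K(Y,Y))$. Since $\mu(Y)\le1/2$, two predictions recover $K(X,Y)=\mu(X)/(1-\mu(Y))$ with only a constant loss in accuracy.

We first describe the expansion behind the theorem, and then outline the proof in Section 3.2.

### 3.1 Pattern expansion of the kernels

Consider a branching random walk on $\mathbb Z^2$ that starts with one particle at the origin. In each generation, every particle is independently replaced by $k$ children with probability $a_k$, and each child takes an independent uniform step in $B_1$. For $S\subseteq B_L$, let $\pi_L(S)$ be the probability that generation $L$ occupies exactly the sites of $S$. Set $\pi_L(S)=0$ for other sets.

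Let $\operatorname{Red}(X)\subseteq\mathbb Z^2$ be the set of red pixels of $X$. The *density* of a pattern $S$ is
$$d_X(S)=\frac1P\,\#\{p\in\Omega:\ p+S\subseteq\operatorname{Red}(X)\}.$$

**Lemma 3.2** (Pattern expansion). *There are weights $\vartheta_L(S)\ge\pi_L(S)$, depending only on $\sigma$ and $L$, such that for every red–green $X$ and red–blue $Y$,*
$$K(X,Y)=\sum_{S\subseteq B_L}\pi_L(S)\,d_X(S)\,d_Y(S),\qquad\Theta(X,Y)=\sum_{S\subseteq B_L}\vartheta_L(S)\,d_X(S)\,d_Y(S).$$

Densities are translation invariant, so the total weight of a nonempty pattern in $K$ is $w_L(S)=\sum_{t\in\mathbb Z^2}\pi_L(S+t)$. The next lemma bounds this weight below by an exponential in the area of the pattern. This is what makes polynomial accuracy sufficient.

**Lemma 3.3** (Small patterns have large weight). *There is a $\gamma\in(0,1)$, depending only on $\sigma$, with the following property. If $R$ is a power of two, $\emptyset\ne S\subseteq\{0,\dots,R-1\}^2$ and $L\ge4R$, then $w_L(S)\ge\gamma^{R^2}a_1^L$. For the ReLU, also $w_L(S)\ge\gamma^{R^2}(L+1)^{-5}$.*

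The proofs are in Appendices B.1 and B.2.

### 3.2 Outline of the proof for Theorem 3.1

The complete proof is in Appendix B.3.

**Step 1.** We cut the coordinates of an orthogonal vectors instance into $m$ blocks of constant length, with $m$ a small multiple of $\log n$. Each vector $v$ becomes a pattern $S_v$ with one labelled pixel per block and two labelled anchors. Each vector $u$ becomes a pattern $T_u$, which contains a translate of $S_v$ exactly when $\langle u,v\rangle=0$. We draw the $T_u$ in $X$ and the $S_v$ in $Y$, on well-separated tiles of area $O(\log n)$.

**Step 2.** We switch the labels on and off in all tiles of $Y$ at once, and take the alternating sum of the $2^{m+2}$ kernel values. By Lemma 3.2, incomplete patterns cancel and misaligned ones do not occur. What remains is
$$P^{-2}\sum_{\langle u,v\rangle=0}w_L(S_v).$$

**Step 3.** By Lemma 3.3, for the ReLU this sum is either zero or at least $P^{-O(1)}$. Accurate kernel values therefore decide the instance.

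### 3.3 Unrestricted colours

When colours and outputs may have many bits, an almost constant depth is enough. The proof is in Appendix B.4.

**Theorem 3.4** (Almost constant depth). *Assume OVH and let $\sigma$ be the ReLU. Consider images whose pixels are unit vectors with $b$-bit rational coordinates, and depths $L\le3^{\log^*P}$. For every $\delta>0$, no algorithm computes $K(X,Y)$ to accuracy $2^{-b}$ in time $P^{2-\delta}\operatorname{poly}(b)$.*

## 4 Tractable regimes and parametrizations

In this section, pixels come from a fixed palette of $A$ colours. An *operation* is an arithmetic operation or an evaluation of one of the two expectations in (1). Proofs and bit costs are given in Appendix A.

### 4.1 Small depth or low accuracy

Two elementary algorithms show that Theorem 3.1 needs both its lower bound on depth and its accuracy requirement.

**Proposition 4.1.** *For the ReLU and a palette of unit vectors, $K(X,Y)$ and $\Theta(X,Y)$ can be computed exactly in $O(PL^2+A^{2(2L+1)^2}L^3)$ operations. They can be computed to accuracy $\varepsilon$ in $O(L^5\varepsilon^{-2})$ operations.*

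**Corollary 4.2.** *Fix a palette of rational unit vectors containing red, green and blue. Let $\sigma$ be the ReLU, and let $L(P)$ and $b(P)$ be at most $P^{o(1)}$. Either kernel can be computed to accuracy $2^{-b}$ in time $P^{2+o(1)}$. Moreover:*

1. *If $L=o(\sqrt{\log P})$ or $b\le\frac12\log P$, then time $P^{1+o(1)}$ suffices.*
2. *If $L=\omega(\sqrt{\log P})$ and $b=\omega(\log P)$, then under OVH the exponent $2$ cannot be lowered.*

### 4.2 Fourier neural operator

A Fourier layer is the sum of a point-wise linear map and a global convolution with independent Gaussian Fourier coefficients, up to conjugate symmetry. Its filter is a stationary Gaussian field. Let $g$ be the covariance of this field and $\nu>0$ the variance of the point-wise weights. The infinite-width covariance of such layers was derived by de Souza et al. (2025). On the grid $\Omega$, it amounts to replacing $M$ in (1) by
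$$(M_{\mathrm F}F)(p,q)=\nu F(p,q)+\frac1P\sum_{\tau\in\Omega}g(p-q-\tau)\,\bar F(\tau),\qquad\bar F(\tau)=\frac1P\sum_{r\in\Omega}F(r+\tau,r).\tag{4}$$
Every output now depends on every pixel. Nevertheless, the kernels are easier to compute.

**Theorem 4.3** (Fourier kernels take near-linear time). *For any admissible activation, palette and covariance $g$, the kernels defined by (1) and (4) can be computed exactly in $O(A^2LP\log P)$ operations. Afterwards, either of the $P\times P$ matrices $K^L_{XY}$ and $\Theta^L_{XY}$ can be applied to a vector in $O(A^2P\log P)$ operations.*

## 5 Related works

**Computing convolutional kernels.** The exact algorithms of Novak et al. (2019) and Arora et al. (2019) are quadratic in $P$. Zandieh et al. (2021) and Han et al. (2022) construct random feature maps whose cost is nearly linear in $P$ and polynomial in $1/\varepsilon$. Under OVH, Theorem 3.1 shows that the exact algorithms have the optimal exponent, and that no truly subquadratic method has subpolynomial dependence on $1/\varepsilon$.

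**Hardness of kernel methods.** Backurs et al. (2017) and Alman et al. (2020) prove conditional lower bounds that are quadratic in the number of data points. These are the closest earlier results. They use freely chosen points and kernels that depend on a distance or an inner product. Here the points are overlapping windows of one image, all misaligned pairs contribute, and the kernel between windows has neither form. In Theorem 3.4 we borrow from Alman et al. the recovery of a distance histogram through a linear system. They also use Chen's reduction to obtain hardness in low dimension.

**Expansions and counting techniques.** The branching interpretation of composed kernels appears in Daniely et al. (2017) and Liang and Tran-Bach (2022). Misiakiewicz and Mei (2022) expand shallow pooled kernels over subsets of pixels. The $O(1/L)$ decay of ReLU angles is known (Hayou et al., 2019), and we rederive the bound we need. Our block encoding resembles those of Abboud et al. (2017). Inclusion–exclusion over labels is a standard sieve (Björklund et al., 2009), and counting symbol co-occurrences by fast convolution goes back to Fischer and Paterson (1974).

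## 6 Discussion

In this work, we showed that under SETH the pixel-pair recursion has the optimal exponent for computing pooled convolutional kernels accurately (Theorems 3.1 and 3.4). We located the onset of hardness for fixed palettes (Corollary 4.2) and showed that Fourier layers avoid it (Theorem 4.3). The two architectures differ in what they record. The Fourier kernels depend only on two-point colour statistics, whereas local filters give weight to every small pattern.

**Limitations.** The lower bounds are conditional, worst-case and asymptotic, and the constant $C$ is large. We do not determine the exponent in the boundary regimes $L=\Theta(\sqrt{\log P})$ and $b=\Theta(\log P)$. We also do not treat single-channel images or intermediate pooling layers. Theorem 4.3 is useful only when the palette is small compared with $\sqrt P$.

## Appendix A. Kernel computation

### A.1 Small depth or low accuracy

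*Proof of Proposition 4.1.* The values $K^L(p,q)$ and $\Theta^L(p,q)$ depend only on the contents of the windows $p+B_L$ and $q+B_L$. Recursion (2) computes them in $O(L^3)$ operations.

A window has at most $A^{(2L+1)^2}$ possible contents. We count their occurrences in each image with a trie, in $O(PL^2)$ operations, and sum over pairs of contents. This gives the first bound.

For the ReLU, $0\le\kappa'\le1$, so $|K^L|\le1$ and $|\Theta^L|\le L+1$. By Chebyshev's inequality, averaging over $O(L^2\varepsilon^{-2})$ uniformly random pairs $(p,q)$ gives accuracy $\varepsilon$. ∎

*Proof of Corollary 4.2.* By (3), $\kappa$ is $1$-Lipschitz and $\kappa'$ is $\frac12$-Hölder on $[-1,1]$. Perform each operation with error at most $\zeta$, and clip correlations to $[-1,1]$. By (2), the error in $K^\ell$ is $O(\ell\zeta)$ and the error in $\Theta^L$ is $O(L^2\sqrt{L\zeta})$. Hence $O(b+\log P)$ working bits suffice, and each operation takes time $P^{o(1)}$.

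The upper bounds now follow from direct evaluation and Proposition 4.1. The lower bound is Theorem 3.1 with $\alpha=0$. ∎

### A.2 Fourier neural operator

*Proof of Theorem 4.3.* For colours $x,y$ and a shift $\tau\in\Omega$, let
$$n_{xy}(\tau)=\#\{r\in\Omega:\ X(r+\tau)=x,\ Y(r)=y\}.$$
These counts are $A^2$ cross-correlations, which the fast Fourier transform computes in $O(A^2P\log P)$ operations.

Call $F$ *tabulated* if $F(p,q)=f(X(p),Y(q),p-q)$ for some table $f$. We set to zero the entries with $n_{xy}(\tau)=0$, which no pair $(p,q)$ uses. For tabulated $F$,
$$\bar F(\tau)=\frac1P\sum_{x,y}n_{xy}(\tau)f(x,y,\tau).$$
The second term of (4) is a convolution evaluated at $p-q$. Thus $M_{\mathrm F}F$ is tabulated, and its table costs $O(A^2P+P\log P)$ operations.

We run the recursion for $(X,Y)$, $(X,X)$ and $(Y,Y)$ together. The initial functions are tabulated. If layer $\ell-1$ is tabulated, then the variance $M_{\mathrm F}K^{\ell-1}_{XX}(p,p)$ depends only on $X(p)$, and likewise for $Y$. Hence (1) can be applied entry by entry, and layer $\ell$ is tabulated. The pooled kernels are $P^{-1}\sum_\tau\bar F(\tau)$ for $F=K^L$ and $F=\Theta^L$.

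Finally, for a vector $z$,
$$\sum_qF(p,q)z(q)=\sum_y\big(f(X(p),y,\cdot)*(z\mathbf 1_{Y=y})\big)(p),$$
which requires $A^2$ convolutions. ∎

**Bit cost.** Consider the ReLU and unit-vector colours, as in Theorem 3.1, with $\nu$ fixed and $g(0)$ bounded. The variances at layer $\ell$ lie between $\nu^\ell$ and $(\nu+g(0))^\ell$. For variances $s,t$ and covariance $c$, the expectations in (1) are $\sqrt{st}\,\kappa(c/\sqrt{st})$ and $\kappa'(c/\sqrt{st})$. On this range, the first is Lipschitz and the second is $\frac12$-Hölder, with constants $2^{O(L)}$. The second does not feed back into $K^\ell$. Thus $O(b+L^2+\log P)$ working bits give accuracy $2^{-b}$, and the running time is $P^{1+o(1)}$ whenever $L,b\le P^{o(1)}$.

## Appendix B. Proofs

### B.1 Pattern expansion

*Proof of Lemma 3.2.* Fix $p,q$ and put $z(r)=\langle X(p+r),Y(q+r)\rangle$. This equals $1$ if both pixels are red, and $0$ otherwise. Write $z^S=\prod_{r\in S}z(r)$.

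Let $f_\ell(r)$ be the probability that the walk started at $r$ has all its generation-$\ell$ particles in $\{z=1\}$. Then $f_0=z$, and conditioning on the first generation gives
$$f_\ell(r)=\kappa\Big(\frac19\sum_{e\in B_1}f_{\ell-1}(r+e)\Big).$$
This is recursion (2), so $f_\ell(r)=K^\ell(p+r,q+r)$. In particular, $K^L(p,q)=\sum_S\pi_L(S)z^S$.

For a finite set $W$, let $\mathcal C(W)$ be the cone of nonnegative combinations of the functions $z^S$, $S\subseteq W$, on $\{0,1\}^W$. It is closed under products, because $z^Sz^{S'}=z^{S\cup S'}$. It is closed under limits, because it is finitely generated. The coefficients of $\kappa'$ are nonnegative and summable, so $\kappa'(F)\in\mathcal C(W)$ for every $F\in\mathcal C(W)$ with values in $[0,1]$.

By induction in (2), both $K^\ell$ and $\Theta^\ell-K^\ell$ at $(p+r,q+r)$ belong to $\mathcal C(r+B_\ell)$ as functions of $z$. Hence $\Theta^L(p,q)=\sum_S\vartheta_L(S)z^S$ with $\vartheta_L\ge\pi_L$.

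Finally,
$$z^S=\mathbf 1[p+S\subseteq\operatorname{Red}(X)]\,\mathbf 1[q+S\subseteq\operatorname{Red}(Y)],$$
whose average over $p$ and $q$ is $d_X(S)d_Y(S)$. ∎

### B.2 Small patterns have large weight

*Proof of Lemma 3.3.* Choose $k\ge2$ with $a_k>0$, and put $\beta=\min(a_1/9,\ a_k/9^k)$. A *move* prescribes that a particle has one child or $k$ children, together with their steps. Each move has probability at least $\beta$.

**Growing the pattern.** Put $H_j=4(2^j-1)$ and $n_j=4k^2(4^j-2^j)$. Let $Q$ be a square of side $2^j$, let $x\in Q$, and let $\emptyset\ne S\subseteq Q$. We claim that the walk started at $x$ occupies exactly $S$ at generation $H_j$ with probability at least $\beta^{n_j}$.

For $j=0$ there is nothing to prove. For $j\ge1$, let every particle have $k$ children that stay at $x$, for two generations. Among the resulting $k^2\ge4$ particles, choose one leader for each quadrant of $Q$ that meets $S$.

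Each leader follows a single line of descent into its quadrant and waits there until generation $H_j-H_{j-1}=2^{j+1}$. This is possible because $Q$ has diameter $2^j-1\le2^{j+1}-2$. We then apply the induction hypothesis to the part of $S$ in that quadrant. Every other particle follows a single line of descent to a point of $S$ and waits there until generation $H_j$.

Outside the recursive calls, this uses at most $k^2H_j\le4k^22^j$ moves. Since $4k^22^j+4n_{j-1}=n_j$, the claim follows.

**Reaching depth $L$.** Write $R=2^j$, and put $\gamma=\beta^{4k^2}$ and $t=L-H_j\ge0$. Let $\lambda_t$ be the probability that generation $t$ has exactly one particle. On this event, the claim shows that generation $L$ occupies a translate of $S$ with probability at least $\gamma^{R^2}$. Thus $w_L(S)\ge\gamma^{R^2}\lambda_t$.

The population size has generating function $\kappa^{\circ t}$, so
$$\lambda_t=(\kappa^{\circ t})'(0)=\prod_{i=0}^{t-1}\kappa'(\kappa^{\circ i}(0))\ge a_1^t\ge a_1^L.$$

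**The ReLU.** Write $\kappa^{\circ i}(0)=\cos\theta_i$. The angles are positive and decrease from $\theta_0=\pi/2$. By (3),
$$\theta_i(\theta_i-\theta_{i+1})\ge\cos\theta_{i+1}-\cos\theta_i=\frac1\pi\int_0^{\theta_i}s\sin s\,ds\ge\frac{2\theta_i^3}{3\pi^2}.$$
It follows that $\pi/\theta_{i+1}-\pi/\theta_i\ge2/(3\pi)\ge1/5$, and hence $\theta_i/\pi\le5/(i+10)$. Therefore
$$\lambda_t\ge\prod_{i=0}^{t-1}\frac{i+5}{i+10}=\prod_{r=5}^9\frac r{t+r}\ge(L+1)^{-5}.\qquad∎$$

### B.3 Pooled kernels require quadratic time

*Proof of Theorem 3.1.* Let $c$ be the constant that OVH provides for $\delta/4$. Consider an instance with $n$ vectors per list and $D=\lceil c\log n\rceil$, where $n$ is large. Assuming that the excluded algorithm exists, we solve this instance in time $O(n^{2-\delta/4})$.

**Encoding the vectors.** Put $h=\lceil8c/\delta\rceil$ and $m=\lceil D/h\rceil$, so that $2^{m+2}=O(n^{\delta/8})$. Pad each vector with zeros and split it into blocks $u_1,\dots,u_m\in\{0,1\}^h$. Let $R$ be the least power of two with $R^2\ge m2^h+2$. Then $R^2=O(\log n)$.

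In $Q=\{0,\dots,R-1\}^2$, reserve the anchors $o=(0,0)$ and $o'=(R-1,R-1)$. Choose distinct further sites $e(i,x)$ for $1\le i\le m$ and $x\in\{0,1\}^h$. Give $e(i,x)$ the label $i$, and give the anchors the labels $m+1$ and $m+2$. Define
$$T_u=\{o,o'\}\cup\{e(i,x):\langle u_i,x\rangle=0\},\qquad S_v=\{o,o'\}\cup\{e(i,v_i):1\le i\le m\}.$$
The set $S_v$ has exactly one site of each label. Because of the anchors, its only translate inside $Q$ is $S_v$ itself. Hence $T_u$ contains exactly one translate of $S_v$ if $\langle u,v\rangle=0$, and none otherwise.

**Drawing the images.** Let $P$ be the least perfect square with $P^{(1+\alpha)(1-\delta/10)}\ge20n$. Then $\log P=\Theta(\log n)$ and $NP=O(n^{1/(1-\delta/10)})$. If $C$ is large enough, then $L\ge4R$.

Put $\Delta=3\lceil P^{\delta/20}\rceil$. The *tiles* are the squares $\Delta(s,t)+Q$ with $1\le s,t<\lfloor\sqrt P/\Delta\rfloor$. Since $\Delta-R\ge2L$, each tile is at distance more than $2L$ from all other tiles, including periodic copies, and from the outside of the image.

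Each image has at least $P^{1-\delta/10}/20$ tiles, so $N$ images have at least $n$ tiles in total. Draw each $T_u$ in red on its own tile in one of the images $X_i$, and colour all other pixels green. Draw each $S_v$ in red on its own tile in one of the images $Y_j$, and colour all other pixels blue.

**The alternating sum.** Fix $X=X_i$ and $Y=Y_j$. For $J\subseteq\{1,\dots,m+2\}$, let $Y^J$ be obtained by turning blue every red pixel whose label is not in $J$. Put $\chi(J)=(-1)^{m+2-|J|}$. For every finite $Z\subset\mathbb Z^2$, inclusion–exclusion gives
$$\sum_J\chi(J)\,\mathbf 1[Z\subseteq\operatorname{Red}(Y^J)]=\mathbf 1[Z\subseteq\operatorname{Red}(Y)\text{ and }Z\text{ contains every label}].$$
Take $Z=q+S$ with $S\subseteq B_L$. This set has diameter at most $2L$, so it meets at most one tile. The right-hand side is therefore $1$ exactly when $Z$ is the whole red set of an occupied tile. Averaging over $q$ gives
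$$\sum_J\chi(J)\,d_{Y^J}(S)=\frac1P\,\#\{v\text{ drawn in }Y:\ S\text{ is a translate of }S_v\}.$$
Likewise, a translate of $S_v$ inside $\operatorname{Red}(X)$ lies in a single tile. Thus $d_X(S_v)=P^{-1}\#\{u\text{ drawn in }X:\langle u,v\rangle=0\}$. Lemma 3.2 now yields
$$\sum_J\chi(J)\,K(X,Y^J)=\frac1{P^2}\sum_{\substack{u\text{ in }X,\ v\text{ in }Y\\ \langle u,v\rangle=0}}w_L(S_v).\tag{5}$$
The same identity holds for $\Theta$, with weights at least as large.

**Zero padding.** If both windows $p+B_L$ and $q+B_L$ lie inside the image, then the padding does not affect the term $(p,q)$. Otherwise, one of the windows contains no red pixel. All inner products between corresponding pixels then vanish, and the variances depend only on pixel norms. Under either padding, this term is independent of $J$ and cancels. Hence (5) also holds with zero padding.

**Deciding the instance.** If there is no orthogonal pair, then (5) vanishes for all $i,j$. Otherwise, Lemma 3.3 and $R^2=O(\log P)$ show that it is at least $\Gamma$ for some $i,j$. Here $\Gamma=P^{-C_0}$ for the ReLU and $\Gamma=P^{-C_0}2^{-C_0L}$ in general, with an integer $C_0$ that does not depend on $C$.

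Since $2^{m+2}=P^{O(1)}$, we can choose $C$ so that $2^{m+2}$ times the accuracy is below $\Gamma/3$. For each $J$, run the algorithm $O(\log n)$ times on the images $X_i$ and $Y_j^J$, and take entrywise medians. With high probability, all medians are accurate. Comparing each estimate of (5) with $\Gamma/2$ then decides the instance.

Each call, including its input and output, takes time
$$O\big(n^{(2-\delta)/(1-\delta/10)}\big)=O(n^{2-\delta/2}).$$
There are $O(n^{\delta/8}\log n)$ calls. Arithmetic on $O(L+\log P)$-bit numbers adds at most a factor $O(n^{\delta/16})$. The total is $O(n^{2-\delta/4})$, which contradicts OVH. ∎

### B.4 Almost constant depth

*Proof of Theorem 3.4.* We may assume $\delta<1$. Fix any $c$ and an instance with $D=\lceil c\log n\rceil$. Apply Theorem 2.1 with $r=7^{\log^*n}$ and $h=\lceil D/r\rceil$. Then
$$\log E=O\big((6/7)^{\log^*n}\log^*n\cdot\log n\big)=o(\log n).$$
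All squared norms of the reduced vectors are at most $U=rE^2=n^{o(1)}$. For $0\le j\le2U$, let $N_j$ be the number of pairs with $2U-2\langle\psi(u),\psi(v)\rangle=j$. These counts decide the instance, and we recover them from kernel values.

**Drawing the images.** Let $L=3^{\log^*n}$, so that $|B_L|\ge r+4$. Use images of side $5L\lceil\sqrt n\rceil$, with translates of $B_L$ as tiles, spaced $5L$ apart. Then $n\le P=n^{1+o(1)}$, and a window of radius at most $L$ meets at most one tile.

Fix $s\in\{0,\dots,2U\}$ and $\xi\in\{0,1\}^4$, and define
$$\hat u=\Big(\xi_1,\xi_2,\psi(u),\sqrt{U+s-\|\psi(u)\|^2},0\Big),\qquad\hat v=\Big(\xi_3,\xi_4,\psi(v),0,\sqrt{U-\|\psi(v)\|^2}\Big).$$
Index the coordinates by sites of $B_L$, padding with zeros and placing the first two at the corners $\pm(L,L)$. Let $\mu(e)\ge9^{-L}$ be the probability that $L$ uniform steps in $B_1$ sum to $e\in B_L$.

Define a scalar image $x$ with value $\hat u_e/\sqrt{\mu(e)}$ at site $e$ of the tile of $u$, and zero elsewhere. Define $y$ in the same way from the $\hat v$. Put $V(p,q)=(x(p)-y(q))^2$, which is at most $P^2$ for large $n$. If $p$ and $q$ are the tile centres of a pair counted by $N_j$, then
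$$M^LV(p,q)=\|\hat u-\hat v\|^2=s+j+(\xi_1-\xi_3)^2+(\xi_2-\xi_4)^2.\tag{6}$$
For $0<\eta\le1/P$, let $X=(\cos\eta x,\sin\eta x,0)$ and $Y=(\cos\eta y,\sin\eta y,0)$.

**Expanding the kernel.** Put $t_\ell=1-K^\ell$ and $\tau=\eta P$. Then $t_0=\eta^2V/2+O(\tau^4)$ and $t_\ell=\phi(Mt_{\ell-1})$, where (3) gives
$$\phi(t)=1-\kappa(1-t)=t-\frac{2\sqrt2}{3\pi}t^{3/2}+O(t^2),\qquad0\le\phi(t)\le t.$$
By induction, $0\le t_\ell\le\tau^2$ and $t_\ell=\eta^2M^\ell V/2+O((\ell+1)\tau^3)$. The map $t\mapsto t^{3/2}$ is $O(\tau)$-Lipschitz on $[0,\tau^2]$, and $M$ preserves averages over $\Omega^2$. Summing the increments over the layers therefore gives
$$K(X,Y)=\frac1{P^2}\sum_{p,q}\Big(K^0(p,q)+\frac{\eta^3}{3\pi}\sum_{\ell=1}^L\big(M^\ell V(p,q)\big)^{3/2}\Big)+O(L^2\tau^4).$$

Now sum over $\xi$ with signs $(-1)^{\xi_1+\dots+\xi_4}$. A term cancels unless it depends on all four switches. This requires each of its two windows to contain both marked corners of a tile, so $\ell=L$ and $p,q$ are centres of occupied tiles. By (6), the signed sum is
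$$\frac{4\eta^3}{3\pi P^2}\sum_{j=0}^{2U}N_j\,f(s+j)+O(L^2\eta^4P^4),\qquad f(a)=(a+2)^{3/2}-2(a+1)^{3/2}+a^{3/2}.\tag{7}$$

**Recovering the counts.** Write $f$ as a double integral of the second derivative of $a^{3/2}$, and use $a^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-at}t^{-1/2}dt$. This gives
$$f(a)=\frac3{4\sqrt\pi}\int_0^\infty e^{-at}(1-e^{-t})^2\,t^{-5/2}\,dt=\int_0^1z^a\omega(z)\,dz,$$
where $\omega$ is continuous and positive on $(0,1)$. For the matrix $H=(f(s+j))_{s,j=0}^{2U}$ and any vector $\lambda$, it follows that
$$\lambda^{\mathsf T}H\lambda\ge\Big(\min_{[1/4,\,3/4]}\omega\Big)\int_{1/4}^{3/4}\Big(\sum_j\lambda_jz^j\Big)^2dz\ge2^{-O(U)}\|\lambda\|^2.$$
The last step holds because the orthonormal Legendre polynomials on $[1/4,3/4]$ of degree at most $2U$ have coefficients of size $2^{O(U)}$. Thus $\|H^{-1}\|\le2^{O(U)}$.

Take $\eta=2^{-C(U+\log P)}$ with $C$ large. By (7), kernel values of accuracy $O(\eta^4)$ determine every entry of $H(N_j)_j$ to within $O(L^2P^6\eta)$. Solving the system and rounding recovers all $N_j$, in time polynomial in $U$ and $\log P$.

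Finally, replace each pixel by a rational point of the unit circle within distance $\eta^4$. Since $\kappa$ is $1$-Lipschitz, this changes $K$ by $O(\eta^4)$. Both the pixels and the outputs then need only $b=O(U+\log P)=n^{o(1)}$ bits. We use $16(2U+1)$ kernel values, each obtained as the median of $O(\log n)$ runs. The total time is $n^{2-\delta+o(1)}$ for every fixed $c$, which contradicts OVH. ∎
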